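# Greedy sensor selection: the worst-case information ratio is 0.689…

Claude

*Autonomous unpublished manuscript*

## I. ABSTRACT

We study greedy selection of $k$ out of $m$ scalar linear sensors under a Gaussian prior and independent Gaussian noise. The objective is the information gain, that is, the log-determinant criterion normalized to vanish on the empty set. Submodularity guarantees the greedy algorithm a fraction $1-1/e\approx0.632$ of the optimum. We determine its true worst-case fraction to within $10^{-7}$. A saddle point of an explicit integral defines a constant $\rho^*$ with $0.6891<\rho^*<0.6897$. We prove that the algorithm achieves at least $\rho^*$ on every instance, and we construct instances on which it achieves less than $\rho^*+10^{-7}$. Both statements carry over to a single measurement update of the Kalman filter.

*Index Terms:* Greedy algorithm, information gain, eigenvalue interlacing, Kalman filter

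## II. INTRODUCTION

A fusion center that can read only a few sensors often picks them one at a time, each time taking the sensor that shrinks the confidence ellipsoid most. Shamaiah, Banerjee and Vikalo [1] showed that the corresponding log-determinant objective is monotone and submodular. The greedy rule therefore attains a fraction $1-1/e$ of the optimal information gain [2]. For general submodular functions, no polynomial-time algorithm improves this constant unless P = NP [3]. The hard instances, however, are coverage functions, and they do not settle the question for scalar Gaussian measurements.

Sharma, Kapoor and Deshpande [4] obtained better guarantees that depend on the curvature of the instance. Ohsaka [5] ruled out a polynomial-time approximation scheme unless P = NP, with a hardness factor extremely close to one. To our knowledge, $1-1/e$ is still the best published constant for the greedy rule over all instances, and it is the one quoted in the recent survey [6].

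In this paper we show that the constant can be raised to a number $\rho^*=0.689\ldots$, and cannot be raised by a further $10^{-7}$. The proof follows the spectrum of the posterior covariance of the signals seen by the optimal sensors. One measurement moves this spectrum by a limited total distance on a logarithmic scale, while the greedy rule bounds its mean. The worst evolution allowed by these two facts can be realized almost exactly by a pool of sensors.

The closest techniques come from other objectives. Greedy volume maximization without noise is analyzed in [7], [8]. Di Summa et al. [8] exploit the decay of the greedy pivots, and their examples set decaying coordinate vectors against a scaled Hadamard basis. Mussmann [9] uses a similar example for the Bayesian risk of myopic selection. Our examples borrow that device. The additions here are a spectral potential, the extremal rate of decay, and a second measurement of some directions.

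Section III fixes the model. Section IV defines $\rho^*$ and presents the guarantee and the examples. Section V treats the Kalman filter, and Section VI concludes. Supporting proofs, including all numerical evaluations, are in the Appendix.

## III. SYSTEM MODEL AND WORST-CASE RATIO

Let $x\sim\mathcal N(0,\Sigma_x)$ in $\mathbb R^n$, with $\Sigma_x\succ0$. Sensor $i\in\{1,\dots,m\}$ reports $a_i'x$ plus independent $\mathcal N(0,\sigma^2)$ noise. The information gain of a set $S$ is
$$f(S)=\log\det\Big(\Sigma_x^{-1}+\sigma^{-2}\sum_{i\in S}a_ia_i'\Big)-\log\det\Sigma_x^{-1}.\tag{1}$$
This is the maximum a posteriori objective of [1] minus its value at the empty set. We normalize in this way because the ratio of unnormalized values depends on the units of $x$. After replacing $a_i$ by $\Sigma_x^{1/2}a_i/\sigma$, we may assume $\Sigma_x=I$ and $\sigma=1$.

The greedy algorithm starts from $P_0=I$. At step $t$ it takes an unselected sensor $g$ with the largest *score* $g'P_{t-1}g$ and sets
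$$p_t=1+g'P_{t-1}g,\qquad P_t=P_{t-1}-P_{t-1}gg'P_{t-1}/p_t .$$
We call $p_t$ the *level* of the step. Scores never increase, so $p_1\ge\dots\ge p_k$. The selected set $S$ has $f(S)=\sum_t\log p_t$.

**Definition 1 [Worst-case ratio]:** Let $O$ denote an optimal set of $k$ sensors. Then $\rho_{\rm gr}$ is the infimum of $f(S)/f(O)$ over all $n$, all $k\le m$, all pools with $f(O)>0$, and all ways of breaking ties.

## IV. THE WORST CASE OF GREEDY SELECTION

### A. The constant and the main result

Throughout, $\beta\in[1.45,1.451]$, $r\ge9/4$ and $\lambda>0$ are parameters, and
$$\gamma=\beta-1,\qquad \kappa=\frac\beta\gamma,\qquad \eta=\frac1{1+\lambda},\qquad \varphi(y)=\log(1+y)-\frac y{1+y}.$$
Let $F(y)=\log(1+y)$ for $y\ge\lambda$. On $[0,\lambda]$, continue $F$ by its tangent line $\varphi(\lambda)+\eta y$.

**Definition 2 [The constant]:** Put
$$\Lambda(p)=\sup_{y>0}\frac{F(y)-F(y/p)-\beta\log(p/r)}{y-y/p}\qquad(p\ge r),\tag{2}$$
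$$\Psi_\beta(r,\lambda)=\varphi(\lambda)+\eta(r-1)-\beta\log r+\int_r^{r^\kappa}\Lambda(p)\,dp,\tag{3}$$
$$M(\beta)=\max_{\lambda\ge4}\ \min_{r\ge9/4}\ \Psi_\beta(r,\lambda).$$
Let $\beta^*$ be the smallest zero of $M$ in $[1.45,1.451]$, and let $\rho^*=1/\beta^*$.

**Theorem 1:** *We have $0.6891<\rho^*<0.6897$ and*
$$\rho^*\le\rho_{\rm gr}<\rho^*+10^{-7}.$$
*The upper bound is witnessed by instances with $k=n$ and $m\le2n$, under every tie-breaking rule.*

The next two lemmas describe the extremizers in Definition 2 and show that $\beta^*$ exists.

**Lemma 1:** *For $r\le p<r^\kappa$, the equation*
$$\varphi(u)-\varphi(\max\{\lambda,u/p\})=\beta\log(p/r)\tag{4}$$
*has a unique solution $u=u(p)\ge\lambda$, and the supremum in (2) is attained at $y=u$. Both $u$ and $v=u/p$ are continuous, strictly increasing and unbounded, and $v=\lambda$ at a single level $p_c$.*

*The function $\Lambda$ is nonincreasing, equals $\eta$ at $r$, and vanishes for $p\ge r^\kappa$. If $p\ge r$ and $\Gamma\subset(0,\infty)$ is a finite union of intervals with $\int_\Gamma dy/y\le\log p$, then*
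$$\int_\Gamma\big(F'(y)-\Lambda(p)\big)\,dy\le\beta\log(p/r).\tag{5}$$

*Proof:* See Appendix A.

On $[r,r^\kappa)$ define
$$d\nu=\frac{dp}{u-v},\qquad T=\int d\nu,\qquad E=\lambda-(r-1)-\int(\lambda-v)_+\,d\nu .$$
In our examples, a step of level $p$ lowers an eigenvalue from $u(p)$ to $v(p)$, and $\nu$ is the distribution of the levels.

**Lemma 2:** *$M$ is well defined and continuous, and $M(1.45)>0>M(1.451)$. For each $\beta$:*

*(a) Every $r\ge9/4$ admits a $\lambda>0$ with $\Psi_\beta(r,\lambda)\le M(\beta)$.*

*(b) Some pair $(r,\lambda)$ satisfies $\Psi_\beta=M(\beta)$, $T=1$, $E=0$, and*
$$3.95\le r\le4.15,\quad 0.1328\le\eta\le0.153,\quad \eta r\le0.604,\quad p_c\ge40,\quad u(p_c)\ge220.\tag{6}$$

*Proof:* See Appendices B and C.

In particular $1.45<\beta^*<1.451$, which gives the numerical bounds in Theorem 1.

### B. The performance guarantee

The first step limits how far one measurement can move a spectrum.

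**Lemma 3:** *Fix a set of sensors. Let $W$ and $\tilde W$ be its matrices $(a_i'Pa_j)$ before and after a step of level $p$. There is a finite union of intervals $\Gamma\subset(0,\infty)$ with $\int_\Gamma dy/y\le\log p$ such that*
$$\operatorname{tr}H(W)-\operatorname{tr}H(\tilde W)=\int_\Gamma H'(y)\,dy$$
*for every continuously differentiable $H$ on $[0,\infty)$.*

*Proof:* We have $\tilde W=W-ww'/p$, where $w_i=a_i'Pg$. By interlacing [10], the open intervals between corresponding eigenvalues of $\tilde W$ and $W$ are disjoint. Their union $\Gamma$ gives the identity.

The matrix $\begin{pmatrix}W&w\\ w'&p-1\end{pmatrix}$ is positive semidefinite. Hence $w'(zI+W)^{-1}w\le p-1$ for $z>0$, and
$$\int_\Gamma\frac{dy}{z+y}=\log\frac{\det(zI+W)}{\det(zI+\tilde W)}=-\log\Big(1-\frac{w'(zI+W)^{-1}w}{p}\Big)\le\log p .$$
Let $z\downarrow0$. ∎

**Lemma 4:** *If the last level $r=p_k$ is at least $9/4$, then for every $\lambda>0$,*
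$$f(O)\le\beta f(S)+k\,\Psi_\beta(r,\lambda).$$

*Proof:* Let $W_t=(a_i'P_ta_j)_{i,j\in O}$ and $\tau_t=\operatorname{tr}W_t/k$. Before step $t$, an unselected sensor has score at most $p_t-1$. A selected sensor $a$ has score at most $a'(I+aa')^{-1}a<1<p_t-1$. Thus $\tau_{t-1}\le p_t-1$.

Lemma 3 and (5) give
$$\operatorname{tr}F(W_{t-1})-\operatorname{tr}F(W_t)\le\beta\log(p_t/r)+k\Lambda(p_t)(\tau_{t-1}-\tau_t).\tag{7}$$
Extend $\Lambda$ by the value $\eta$ on $[1,r]$. It is nonincreasing, so $\Lambda(p_t)\le\Lambda(1+\tau)$ whenever $0\le\tau\le\tau_{t-1}$. Since $\tau_k\le r-1$,
$$\sum_t\Lambda(p_t)(\tau_{t-1}-\tau_t)\le\eta(r-1-\tau_k)+\int_r^{r^\kappa}\Lambda\,dp .$$
Finally, $\log(1+y)\le F(y)\le\varphi(\lambda)+\eta y$. Therefore $f(O)\le\operatorname{tr}F(W_0)$ and $\operatorname{tr}F(W_k)\le k(\varphi(\lambda)+\eta\tau_k)$. Summing (7) proves the claim. ∎

When the last level is small, an optimal sensor that has already been selected may outscore all unselected ones. This case needs a different potential.

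**Lemma 5:** *If $p_k\le9/4$, then $f(O)\le1.45f(S)$.*

*Proof:* See Appendix D.

Lemmas 2(a), 4 and 5, with $\beta=\beta^*$, give $f(O)\le\beta^*f(S)$ on every instance. Hence $\rho_{\rm gr}\ge\rho^*$.

### C. Matching examples

Fix $\beta=\beta^*$ and the pair $(r,\lambda)$ of Lemma 2(b). Then $\Psi_\beta=0$, $T=1$ and $E=0$.

Put $\xi_c=1/(1+u(p_c))$. For $\xi\in[\xi_c,\eta]$, let $y=1/\xi-1$ and define two levels by
$$u(p(\xi))=y=v(\hat p(\xi)).$$
As $\xi$ increases, $\hat p$ decreases from $\bar p:=\hat p(\xi_c)<r^\kappa$ to $p_c$, and $p$ decreases from $p_c$ to $r$. Let $\hat d(\xi)$ and $d(\xi)$ be the densities of $\nu$ in these two parametrizations. They are positive and continuous by (11) and (12) in the Appendix.

Some directions will be measured first at level $\hat p$ and again at level $p$. Sensors that make the second measurement must be strong, so the algorithm might take them too early. The next lemma excludes this.

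**Lemma 6:** *On $[\xi_c,\eta]$ we have $\hat d<d$ and*
$$(p-1)\Big(1+\frac{\hat d}{d}(\hat p-1)\Big)<\hat p-1.\tag{8}$$
*Moreover, $\delta:=\int_{\bar p}^{r^\kappa}\Lambda\,dp<1.4\cdot10^{-7}$.*

*Proof:* See Appendix E.

*The pool.* Fix $\varepsilon\in(0,1)$ and integers $N,K$. Below, $o(1)$ refers to $K\to\infty$ followed by $N\to\infty$.

Let $n=k=2K$, and split $\mathbb R^n$ into $K$ coordinate planes. The span of any $j$ planes has a *flat* orthonormal basis, in which each vector has squared length $1/j$ in each plane. To obtain one, identify the span with $\mathbb C^j$ and take the Fourier basis together with its multiples by $\sqrt{-1}$. If a matrix $X$ is scalar on each plane, then $h'Xh$ is the average of these $j$ scalars for every flat vector $h$.

Divide $[\xi_c,\eta]$ into $N$ cells of equal width $\Delta$, with midpoints $\xi_1<\dots<\xi_N$. A subscript $i$ now denotes evaluation at $\xi_i$. Choose disjoint groups $C_i$ of $\lfloor K\Delta d_i\rfloor$ planes, and subgroups $\hat C_i\subset C_i$ of $\lfloor K\Delta\hat d_i\rfloor$ planes. They fit for large $N$ because $\nu([r,p_c])<1$.

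Let $V$ be the diagonal matrix equal to

- $\hat p_iy_i$ on $\hat C_i$,
- $y_i$ on $C_i\setminus\hat C_i$,
- $\lambda$ on all other planes.

The pool contains $k$ *reference sensors* $\sqrt{1-\varepsilon}\,V^{1/2}h$, where $h$ ranges over a flat basis of $\mathbb R^n$.

It also contains one *batch* for each of the following pairs of a group and a level:
$$(\hat C_1,\hat p_1),\dots,(\hat C_N,\hat p_N),\ (C_1,p_1),\dots,(C_N,p_N).$$
The levels in this list strictly decrease. Let $P$ be the covariance after all batches preceding $(C,p)$ have been measured. The batch $(C,p)$ consists of the sensors $\sqrt{p-1}\,P^{-1/2}h$, where $h$ ranges over a flat basis of $C$. Measuring it divides $P$ by $p$ on $C$ and changes nothing else. In particular, $P$ stays scalar on each plane.

The batches contain $k(\nu([r,\bar p])+o(1))<k$ sensors in total, so $m\le2n$.

*The algorithm takes the batches in order.* Suppose that it has reached $(C,p)$. The members of this batch have score $p-1$ and are $P$-orthogonal. Selecting one therefore leaves the scores of the others unchanged. It suffices to show that every other unselected sensor now has a smaller score.

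A member of a later batch has score equal to its own level minus one, with one exception. If $\hat C_i$ has not yet been measured, a member of the batch on $C_i$ has score
$$(p_i-1)\Big(1+\frac{|\hat C_i|}{|C_i|}(\hat p_i-1)\Big).$$
For large $K$, (8) makes this smaller than $\hat p_i-1\le p-1$.

Each reference sensor has score $(1-\varepsilon)\operatorname{tr}(VP)/k$. A batch of level $p$ changes $VP$ on its group from $u(p)$ to $v(p)$. After the last batch, the mean eigenvalue of $VP$ is therefore
$$\lambda-\int(\lambda-v)_+\,d\nu+o(1)=r-1+o(1),$$
because $E=0$. The decrements of this mean form Riemann sums of $(u-v)\,d\nu=dp$. At the start of the batch of level $p$, the mean is thus $p-1+o(1)$, uniformly over batches. The factor $1-\varepsilon$ makes every reference score smaller than $p-1$, as required.

*The ratio.* Steps after the last batch have level at most $p_N=r+o(1)$. Hence
$$f(S)/k\le G+o(1),\qquad G:=\log r+\int_r^{\bar p}\log(p/r)\,d\nu>1 .$$
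The eigenvalues of $VP$ start in $[\lambda,\infty)$, where $F(y)=\log(1+y)$. They end in $[0,\lambda]$, where $F$ is affine. Telescoping over the batches gives
$$\frac1k\log\det(I+V)=\varphi(\lambda)+\eta(r-1)+\int_r^{\bar p}\big(F(u)-F(v)\big)\,d\nu+o(1).$$
By Lemma 1, $F(u)-F(v)=\beta\log(p/r)+(u-v)\Lambda(p)$. Since $\Psi_\beta=0$, the right side equals $\beta G-\delta+o(1)$.

The reference sensors have gain at least $\log\det(I+V)+k\log(1-\varepsilon)$. Letting $\varepsilon\downarrow0$, we obtain
$$\rho_{\rm gr}\le\frac G{\beta^*G-\delta}\le\frac1{\beta^*-\delta}<\rho^*+10^{-7}.$$
This completes the proof of Theorem 1. ∎

## V. APPLICATION: THE MEASUREMENT UPDATE OF THE KALMAN FILTER

Algorithm 3 of [1] selects $k$ rows of a measurement matrix $H_t$ at each time, for a system $x_{t+1}=A_tx_t+w_t$. The measurement noise covariance $R_t$ is diagonal and positive definite. The objective at time $t$, once normalized, is
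$$\log\det P_{t|t-1}-\log\det P_{t|t}.$$

**Corollary 1:** *If $P_{t|t-1}\succ0$, the algorithm attains at least $\rho^*$ times the best value achievable by $k$ rows from the same $P_{t|t-1}$. On some time-invariant system it attains less than $\rho^*+10^{-7}$ times that value at every time.*

*Proof:* The objective is (1) with prior $P_{t|t-1}$, unit noise, and the rows of $R_t^{-1/2}H_t$ as sensors. For the second claim, take $A_t=0$, identity initial and noise covariances, and a pool from Section IV-C. Then $P_{t|t-1}=I$ at all times. ∎

The guarantee concerns one update. It does not compare the filter with a schedule optimized over several time steps.

## VI. CONCLUSION

For scalar Gaussian sensors, the greedy guarantee of [1] improves from $1-1/e$ to $\rho^*=0.689\ldots$, and no analysis of that algorithm can reach $\rho^*+10^{-7}$. We have not closed this last gap. It arises because the examples measure each direction at most twice within their batches and omit the levels above $\bar p$.

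## REFERENCES

[1] M. Shamaiah, S. Banerjee, and H. Vikalo, "Greedy sensor selection: leveraging submodularity," *IEEE CDC*, 2010.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Programming*, vol. 14, 1978.

[3] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[4] D. Sharma, A. Kapoor, and A. Deshpande, "On greedy maximization of entropy," *ICML*, 2015.

[5] N. Ohsaka, "Some inapproximability results of MAP inference and exponentiated determinantal point processes," arXiv:2109.00727.

[6] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[7] A. Çivril and M. Magdon-Ismail, "On selecting a maximum volume sub-matrix of a matrix and related problems," *Theoret. Comput. Sci.*, vol. 410, 2009.

[8] M. Di Summa, F. Eisenbrand, Y. Faenza, and C. Moldenhauer, "On largest volume simplices and sub-determinants," *SODA*, 2015.

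[9] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," arXiv:2607.06642.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1990.

## APPENDIX

We abbreviate
$$q=p-1,\quad s=r-1,\quad \xi=\frac1{1+u},\quad \zeta=\frac1{1+v},\quad A=1-\xi,\quad B=1-\zeta .$$
A subscript $c$ denotes the value at $p_c$.

### A. Proof of Lemma 1

*The functions $u$ and $v$.* Since $y\varphi'(y)=(y/(1+y))^2$, the left side of (4) increases strictly from $0$ to $\log p$ as $u$ runs over $[\lambda,\infty)$. The right side lies in $[0,\log p)$ exactly when $r\le p<r^\kappa$. This gives existence, uniqueness and continuity of $u$, and shows that $u\to\infty$ as $p\uparrow r^\kappa$.

The function $\varphi(p\lambda)-\beta\log p$ strictly decreases, so $v=\lambda$ at a single level $p_c$. Differentiating (4) gives
$$A^2\,d\log u=\beta\,d\log p\quad(p<p_c),\qquad (A^2-B^2)\,d\log v=(\beta-A^2)\,d\log p\quad(p>p_c).\tag{9}$$
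Thus $u$ and $v$ strictly increase. In both ranges,
$$\frac{d\log\xi}{d\log p}\le-\frac\beta A,\qquad\text{with equality for }p<p_c.\tag{10}$$

*Inequality (5).* We use the standard rearrangement ("bathtub") argument. The function
$$\omega(y)=yF'(y)=\min\{\eta y,\ y/(1+y)\}$$
is concave, and $F(y)-\omega(y)=\varphi(\max\{\lambda,y\})$.

For $p<r^\kappa$, let $\ell_0+\ell_1y$ be the line that meets $\omega$ at $v$ and $u$. Concavity and $\omega(0)=0$ give $\ell_0\ge0$. The difference $\omega(y)-\ell_0-\ell_1y$ is nonnegative on $[v,u]$ and nonpositive elsewhere. Since $\int_v^u dy/y=\log p$,
$$\int_\Gamma(F'-\ell_1)\,dy=\int_\Gamma(\omega-\ell_0-\ell_1y)\frac{dy}y+\ell_0\int_\Gamma\frac{dy}y\le\int_v^u(F'-\ell_1)\,dy=\beta\log\frac pr .$$
The last equality is (4). Taking $\Gamma=(y/p,y)$ shows that $\Lambda(p)=\ell_1$, with the supremum attained at $u$. This proves (5) for $p<r^\kappa$.

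As a chord slope of $\omega$ with increasing endpoints, $\Lambda$ is nonincreasing. It equals $\eta$ at $r$ and tends to $0$ at $r^\kappa$.

For $p\ge r^\kappa$, we have $\int_\Gamma F'\le\log p\le\beta\log(p/r)$. The quotient in (2) is then nonpositive and tends to $0$ as $y\to\infty$. So $\Lambda(p)=0$ and (5) holds. ∎

### B. Formulas for $\nu$ and $\Psi$

*The two ranges.* For $p\le p_c$, equations (4) and (9) give
$$p=r\Big(\frac{\eta e^{\xi-\eta}}\xi\Big)^{1/\beta},\qquad \Lambda=\xi-\frac{\eta-\xi}q,\qquad d\nu=\frac{p^2}{\beta q}\,|d\xi|,\qquad \xi\in[\xi_c,\eta].\tag{11}$$
Let $\chi(y)=\log(1+1/y)+1/(1+y)$. It is decreasing, and $2/(1+y)\le\chi(y)\le2/y$. For $p\ge p_c$, we have $\zeta\in(0,\eta]$ and
$$p=r^\kappa e^{(\chi(u)-\chi(v))/\gamma},\qquad \Lambda\,dp=(\zeta-\xi)\,d\nu,\qquad d\nu=D\,|d\zeta|,\quad D=\frac{A(A+B)\zeta}{B^2(\beta-A^2)}.\tag{12}$$
Using $A_c\le A<1$ and $A+B\ge A(1+B)$, we get
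$$\alpha D_0\le D\le D_0,\qquad D_0(\zeta)=\frac{(1-\zeta)^{-2}-1}\gamma,\qquad \alpha=\frac{\gamma A_c^2}{\beta-A_c^2}.\tag{13}$$
Here $\alpha\ge0.97$ whenever $u_c\ge220$. Direct integration over $\zeta\in(0,\eta)$ yields
$$\int D_0=\frac{\eta^2}{\gamma(1-\eta)},\qquad \int(v-\lambda)D_0=-\frac{\log(1-\eta)}\gamma,\qquad \int\zeta D_0=\frac1\gamma\Big(\frac\eta{1-\eta}+\log(1-\eta)-\frac{\eta^2}2\Big).\tag{14}$$

*Monotonicity of $T$.* The function $T$ is continuous in all parameters. It strictly decreases to $0$ in $\lambda$, because $u(p)\ge\lambda$ is nondecreasing in $\lambda$, and strictly so below $p_c$.

It strictly increases in $r$. In (11), raising $r$ lowers $\xi_c$ and raises $p$ at fixed $\xi$, and $p^2/q$ increases for $p\ge2$. In (12), raising $r$ raises $A$, and hence $D$, at fixed $\zeta$.

*Derivatives.* The quotient in (2) is continuously differentiable, and its maximizer $u$ depends continuously on the parameters. We may therefore differentiate it at fixed $y=u$:
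$$\frac{\partial\Lambda}{\partial\log r}=\frac\beta{u-v},\qquad \frac{\partial\Lambda}{\partial\lambda}=-\frac{\eta^2(\lambda-v)_+}{u-v},\qquad \frac{\partial\Lambda}{\partial p}=\frac{A-\Lambda u-\beta}{p(u-v)}.$$
These derivatives are bounded on $r<p<r^\kappa$, locally uniformly in the parameters. With $\Lambda(r)=\eta$ and $\Lambda(r^\kappa)=0$, the first two give
$$\frac{\partial\Psi_\beta}{\partial\log r}=\beta(T-1),\qquad \frac{\partial\Psi_\beta}{\partial\lambda}=\eta^2E.\tag{15}$$
The third gives $d(q\Lambda)=-\theta\,d\nu$, where
$$\theta=\frac qp(\gamma+\xi)=\gamma-\frac{\gamma-\xi q}p .$$
Integrating, we obtain
$$\eta s=\int\theta\,d\nu.\tag{16}$$

### C. Proof of Lemma 2

*The curve $T=1$.* First choose $\lambda$ so that $\eta s=\gamma$. Whenever $\xi q\ge\gamma$, we have
$$pA\le(1+q)(1-\gamma/q)<\beta q,$$
because $1-\gamma<\gamma(q+1/q)$. By (10), $\xi q$ is strictly decreasing in $p$ at such points. It starts at $\gamma$, so $\xi q\le\gamma$ throughout. Thus $\theta\le\gamma$, and (16) gives $T\ge1$.

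By Appendix B, there is a unique $\lambda(r)$ with $T=1$. It is continuous in $(\beta,r)$, and strictly increasing and unbounded in $r$. On this curve,
$$\gamma/r\le\eta\le\gamma/s.\tag{17}$$
The lower bound follows from (16) and $\theta\ge\gamma s/r$. In particular, $\lambda(9/4)\le4$.

By (15), $\Psi_\beta$ is strictly convex in $\log r$. For $\lambda\ge\lambda(9/4)$, its minimum $\psi(\lambda)$ over $r$ is attained on the curve, and
$$\psi'(\lambda)=\eta^2E.\tag{18}$$
Since $T=1$ and $v\,d\nu=dp/q$, on the curve we also have
$$E=\log\frac{r^\kappa-1}s-s-\int(v-\lambda)_+\,d\nu.\tag{19}$$

*A lower bound for $E$.* We have $\kappa>3.217$, and $\log(1-\gamma/s)/\gamma$ decreases in $\gamma$. Hence (13), (14), (17) and (19) give
$$E\ge e_-(s):=\log\frac{(1+s)^{3.217}-1}s-s+\frac{\log(1-0.451/s)}{0.451}.$$
This function is concave, since $e_-''\le-3/(1+s)^2+1/s^2-2/s^3<0$. Its values satisfy
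$$e_-(1.25)>0.06,\qquad e_-(2.95)>0.007,\qquad e_-(3.15)>-0.075 .$$
Thus $E>0$ for $9/4\le r\le3.95$, and $E>-0.075$ for $3.95\le r\le4.15$.

*An upper bound for $E$.* Let $r\ge3.95$. By (17), $\eta\le0.153$, $\lambda\ge5.54$ and $\eta r\le0.604$. By (12), $p_c\ge83e^{-0.319/0.45}>40$, so $u_c>220$.

For $p\le p_c$, put $z=r/p$. Equality in (10), with $\beta/A<2$, gives $\xi\ge\eta z^2$. Therefore
$$\gamma-\theta\le\frac{\gamma z-\eta sz^2}r\le\frac{\gamma^2}{15.8\,\eta s}.$$
The final bound also holds for $p\ge p_c$, where $\gamma-\theta\le\gamma/40$.

By (16), the number $Z=\eta s/\gamma$ satisfies $Z(1-Z)\le1/15.8$. By (17), $Z\ge0.74$. It follows that $Z\ge0.93$. Substituting in (13), (14) and (19), and using $-\log(1-\eta)\ge\eta+\eta^2/2$, gives
$$E\le e_+(s):=3.223\log(1+s)-\log s-s-\frac{0.9}s-\frac{0.18}{s^2}.$$
This function decreases for $s\ge2.95$, with $e_+(2.95)<0.075$ and $e_+(3.15)<0$.

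*The maximizer.* By (18), $\psi$ attains its maximum over the whole curve on the arc $3.95\le r\le4.15$, at a point where $E=0$. On that arc,
$$|E|<0.075,\qquad 0.1328\le\eta\le0.153.\tag{20}$$
The arc has $\lambda>4$, so this maximum is $M(\beta)$. Parts (a) and (b) follow. Continuity of $M$ follows because the maximum is taken over a fixed compact range of $r$.

*The signs of $M$.* We evaluate at $(r,\lambda)=(4,5.8)$. Integration by parts in (11) gives
$$\Psi_\beta=-\log\eta-1-\beta\log r+\xi_cp_c+\int_{\xi_c}^\eta\Big(p+\log\frac q{q_c}\Big)d\xi+Q,\qquad Q=\int_{p_c}^{r^\kappa}\Lambda\,dp,$$
$$\nu([r,p_c])=\frac1\beta\int_{\xi_c}^\eta\Big(p+1+\frac1q\Big)d\xi .$$
These integrals can be summed termwise. By (11), each power $p^j$ is a constant times $\xi^{-j/\beta}e^{j\xi/\beta}$, and $\log p$ has an elementary integral. Both $\log(q/p)$ and $1/q$ are power series in $1/p\le1/4$. The values, rounded to the digits shown, are:

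| $\beta$ | $p_c$ | $\xi_cp_c$ | $\int p$ | $\int\log(q/q_c)$ | $\int(1+1/q)$ | $\Psi_\beta-Q$ | $\int\zeta D_0$ |
|---|---|---|---|---|---|---|---|
| 1.450 | 44.867 | 0.17175 | 1.20265 | −0.28587 | 0.17091 | −0.00467 | 0.00564 |
| 1.451 | 44.631 | 0.17175 | 1.20097 | −0.28516 | 0.17090 | −0.00703 | 0.00562 |

Above $p_c$, the ratio $\xi/\zeta=(1+v)/(1+pv)$ is at most $\xi_c/\eta<0.03$. By (12) and (13), $Q$ lies between $0.94\int\zeta D_0$ and $\int\zeta D_0$. Hence
$$\Psi_{1.45}(4,5.8)>0.0006,\qquad \Psi_{1.451}(4,5.8)<-0.0013 .$$
For both values of $\beta$, we have $\nu([4,p_c])<0.9474$ and $\int D_0<0.0564$. For $\beta=1.45$, (13) gives $1<T(4,5.8)<1.004$.

The logarithmic derivative of $p^2/q$ with respect to $\log p$ is $1-1/q$, which exceeds $0.66$ for $p\ge3.95$. So, for both values of $\beta$,
$$T(3.95,5.8)<0.9474\,(3.95/4)^{0.66}+0.0564<1 .$$
Together with (17), this places the point of the curve with $\lambda=5.8$ on the arc of (20).

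For $\beta=1.45$, that point has $3.95<r<4$. Convexity in $\log r$ and (15) give
$$M(1.45)\ge\psi(5.8)>0.0006-1.45\cdot0.004\cdot\log(4/3.95)>0 .$$
For $\beta=1.451$, (18) reads $|d\psi|=|E|\,|d\eta|$. By (20), $\eta$ stays within $0.015$ of $1/6.8$ on the arc, so
$$M(1.451)<-0.0013+0.075\cdot0.015<0 .\qquad∎$$

### D. Proof of Lemma 5

In this subsection $r=p_k\le9/4$ and $\beta=1.45$. If $r=1$, every unselected sensor is zero and $S$ is optimal. Otherwise put
$$L=\log r,\qquad c=(\beta-\tfrac19)L,\qquad z(p)=\min\Big\{1,\sqrt{\beta-c/\log p}\Big\}\quad(p\ge r).$$
Let $U(\tau)=\log(1+\tau)$ on $[0,r-1]$, and continue it with $U'(\tau)=(1-z(1+\tau))^2$. Since $z(r)=1/3$ and $4/9\le1/r$, the function $U$ is concave and nondecreasing.

Let $W_t=(a_i'P_ta_j)$ be indexed by the $j_t$ members of $O$ that are unselected after step $t$. Define
$$\Phi_t=\log\det(I+W_t)-j_tU(\operatorname{tr}W_t/j_t),$$
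with $\Phi_t=0$ if $j_t=0$. The remaining scores after step $k$ are at most $r-1$, so $\Phi_k\le0$ by Jensen's inequality. We claim that a step of level $p$ lowers $\Phi$ by at most $\beta\log p-c$. Let $b$ be the decrease of the trace in that step.

*The selected sensor is outside $O$.* With $z=z(p)$, the AM–GM inequality gives $y/(1+y)-(1-z)^2y\le z^2$ for $y\ge0$. By Lemma 3, the log-determinant falls by at most $z^2\log p+(1-z)^2b$. Both arguments of $U$ are at most $p-1$, so the term $j_tU$ falls by at least $(1-z)^2b$. The claim follows from $z^2\log p\le\beta\log p-c$.

*The selected sensor is in $O$.* The new matrix $I+W_t$ is a Schur complement of $I+W_{t-1}$. The log-determinant therefore falls by exactly $\log p$, and $b\ge p-1$. By concavity, the term $j_tU$ falls by at least $U(b)\ge L$. The claim follows from $\log p-L\le\beta\log p-c$.

Summing over the steps gives $f(O)\le\beta f(S)+k(U(\infty)-c)$. Here $U(\infty)=L+J$, with
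$$J=\int_{1/3}^12(1-z)\big(e^{c/(\beta-z^2)}-r\big)\,dz .$$
It remains to show $J\le(0.45-\frac19)L$. The ratio $(e^{aL}-e^L)/L$ is nondecreasing in $L$ for $a\ge1$, and hence so is $J/L$. It is therefore enough to treat $r=9/4$, where $(0.45-\frac19)L>0.274$.

The function $e^{c/(\beta-z^2)}-r$ is convex in $z$. At $z=4/12,5/12,\dots,1$, its values are at most
$$0,\ \ 0.10,\ \ 0.23,\ \ 0.42,\ \ 0.70,\ \ 1.15,\ \ 1.96,\ \ 3.69,\ \ 8.92 .$$
Integrating the piecewise linear interpolant against $2(1-z)$ gives
$$J\le\frac{7(0.10)+6(0.23)+5(0.42)+4(0.70)+3(1.15)+2(1.96)+3.69}{72}+\frac{8.92}{432}<0.272 .\qquad∎$$

### E. Proof of Lemma 6

Put $w=\hat d/d$ and $\hat q=\hat p-1$. Inequality (8) is equivalent to $wq+q/\hat q<1$. This also implies $w<1$, since $q>1$.

By (10) and (6), $\xi p\le\eta r\le0.604$. Also $(1-\xi)^{-2}-1\le2.575\,\xi$ for $\xi\le0.153$. Hence (11) and (13) give
$$wq\le\kappa\frac{q^2}{p^2}\big((1-\xi)^{-2}-1\big)\le5.02\,\frac{q^2}{p^3}.$$
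Recall that $\hat q\ge q_c\ge39$. There are three cases.

- If $p\le10$, then $wq+q/\hat q\le5.02\cdot\frac4{27}+\frac9{39}<1$.
- If $10\le p\le20$, then $wq+q/\hat q\le0.502+\frac{19}{39}<1$.
- If $p\ge20$, then $wq\le0.251$ and $y=1/\xi-1\ge32$. By (12) and (6),
$$\gamma\log\frac{\hat p}{p_c}\ge\chi(\lambda)-\chi(u_c)-\chi(y)\ge0.265-\frac2{220}-\frac2{32}>0.19 .$$
Thus $q/\hat q\le p_c/\hat p<0.66$, and the sum is again below $1$.

Finally, the levels $p\ge\bar p$ correspond to $\zeta\le\xi_c\le1/221$. By (12) and (13),
$$\delta\le\int_0^{\xi_c}\zeta D_0\,d\zeta\le\frac{2\xi_c^3}{3\gamma(1-\xi_c)^2}<1.4\cdot10^{-7}.\qquad∎$$
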